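# Lower Bounds on the Number of Thresholding Rounds in Instance Optimal Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy decoders known to be instance optimal of order $k$ for an $n\times N$ Gaussian matrix may take about $k$ successive steps. Those with logarithmically many steps leave an additive error. We ask whether any decoder can avoid both drawbacks. We consider decoders that compute with real numbers using $+,-,\times,\div$, and count their rounds of comparisons.

Suppose first that the compared quantities and the output have degree at most two in the measurements, as in the usual greedy algorithms and in ReLU networks. For Gaussian matrices with $Ck\log N\le n\le N^{1-c}$ and a budget of $W\ge N^8$ comparisons, the optimal number $R$ of rounds for relative error $\eta$ on $k$-sparse vectors satisfies $R+1\asymp1+\min\{k\log N,\log(1/\eta)\}/\log W$.

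Our main theorem places no restriction on the degree. Let $k<n\le N/2$ and let the matrix have a density. Any decoder of polynomial size that recovers $k$-sparse vectors in $R$ rounds yields a Boolean circuit of polynomial size that distinguishes syndromes of $\lfloor k/(R+2)\rfloor$ errors from random vectors, for a random linear code over a large prime field. Under the learning parity with noise assumption for such fields, with noise rate $n^{-\delta}$, instance optimal decoders of polynomial size therefore need $k^{\delta-o(1)}$ rounds when $n=k^{1+o(1)}$ and $N=k^{O(1)}$. Conversely, an unconditional bound of this kind would imply a superpolynomial lower bound for arithmetic circuits.

**AMS Subject Classification:** 94A12, 68Q17, 65Y05, 94B35

**Key Words:** Compressed sensing, instance optimality, thresholding, parallel complexity, random linear codes.

## 1 Introduction

### 1.1 Background

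A decoder in compressed sensing receives an $n\times N$ matrix $\Phi$ and the vector $y=\Phi x$, and returns an approximation $\bar x$ of $x\in\mathbb R^N$. Let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries, and let $\sigma_k(x)$ be the Euclidean distance from $x$ to $\Sigma_k$. For random $\Phi$, the decoder is *instance optimal in probability* of order $k$ [9] if, for each $x$,

$$\|x-\bar x\|\le C_0\,\sigma_k(x) \tag{1.1}$$

with high probability. Whatever the value of $C_0$, this forces exact recovery on $\Sigma_k$.

Cohen, Dahmen and DeVore [10] analyzed two thresholding decoders. The first achieves (1.1) for the largest possible range of $k$, and runs for up to $k$ iterations. The second omits a thinning step and runs for only $O(\log N)$ iterations, but a term $N^{-r}\|x\|$ appears on the right side of (1.1).

The same alternative occurs elsewhere. CoSaMP [20] and hard thresholding pursuit [6] reduce the error geometrically, but their bounds for exact recovery of arbitrary sparse vectors are $O(k)$ iterations. Orthogonal matching pursuit (OMP) achieves (1.1) in $O(k)$ steps [25, 24, 11]. Thus selecting many coordinates at once has not improved the worst case order of the number of steps. Since OMP does no thinning, the absence of thinning does not by itself explain the additive term.

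Special matrices behave differently. With the hashing matrices of [8, 12], two rounds of comparisons suffice: one computes medians and the other selects the largest of them. It is natural to ask whether a better algorithm could do something similar for Gaussian matrices.

### 1.2 Objectives

We prove lower bounds on the number of *rounds*. In one round the decoder makes many comparisons simultaneously. Between rounds it may do arithmetic of any depth, such as solving least squares problems or running Newton iterations. It knows $\Phi$ completely. A lower bound on rounds is in particular a lower bound on parallel time.

Our first result, Theorem 3.1, is unconditional. It concerns decoders that make $W$ comparisons of polynomials of degree $d$ in $y$. For Gaussian matrices with $4\log N\le n\le N/7$, it shows that (1.1) requires

$$(R+2)\Big(d+\frac{\log W}{\log (N/n)}\Big)\ge ck, \tag{1.2}$$

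where $R$ is the number of rounds. With fewer rounds, a relative error $W^{-O(d(R+1))}$ remains on some sparse vector. For $n\le N^{1-c}$, the number of iterations of the first decoder in [10] is therefore of optimal order among decoders of bounded degree with polynomially many comparisons. When $k$ is much larger than $\log N$, no such decoder that is as fast as the second can dispense with an additive term.

Repeated multiplication produces high degrees cheaply, so (1.2) leaves room for algebraic shortcuts. Our main result, Theorem 4.1, covers all decoders of polynomial size. It shows that a decoder with few rounds must somewhere evaluate a nonzero polynomial that vanishes *identically* on many of the sets $\{(\Phi,\Phi_Sz)\}$ with $\#S=\lfloor k/(R+2)\rfloor$. Such an identity makes no use of the ordering of $\mathbb R$. It survives reduction modulo a prime, and there it detects errors in a random linear code. Hence the presumed hardness of decoding over finite fields implies that the polynomial time decoding available over $\mathbb R$ is inherently sequential.

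We know of no earlier lower bound of this kind for compressed sensing decoders, but several ingredients have precedents.

- Rapidly decaying signals are known to give the largest iteration bounds for CoSaMP [20].
- Inputs that reveal one layer per round are used in [18, 21] for oracle models.
- Following the path of a generic input is a standard device in algebraic complexity [5].
- Unconditional parallel lower bounds over the reals were proved for other problems by Cucker [13] and Mulmuley [19], using degree and cell counting.
- Nonzero polynomials as distinguishers are studied in [1, 14].

The rounds in adaptive sensing [17] are a different resource, since they count batches of measurements.

The decoders are defined in §2. The two lower bounds and their consequences are stated in §3 and §4, and proved in §5 and §6. A converse to the main theorem is given in §7. The Appendix verifies the property of random matrices used in §3.

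Some questions remain open. Our model excludes square roots and rounding to integers, and we prove no lower bound on Boolean circuit depth. Also, Bernoulli matrices are covered by Theorem 3.1 but not by Theorem 4.1.

## 2 The Setting

Throughout, $1\le k<n\le N/2$. The columns of $\Phi$ are $\phi_1,\dots,\phi_N$, and $\Phi_S$ consists of those indexed by $S$. A Gaussian matrix has independent $\mathcal N(0,1/n)$ entries. A Bernoulli matrix has independent symmetric entries $\pm1/\sqrt n$. Unspecified constants $c,C$ are positive and may change between statements.

A **decoder with $R$ rounds and $W$ tests** is a rooted tree of depth $R$ of the following form.

- Each inner node holds a list of real polynomials, called *tests*. It has one child for each pattern of their signs in $\{-,0,+\}$.
- Each path from the root meets at most $W$ tests in total. We always take $W\ge N$.
- Each leaf holds polynomials $P_i,Q_i$ for $i=1,\dots,N$.

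An input follows the path given by the signs of the tests, and the output is $\bar x_i=P_i/Q_i$. If a denominator vanishes, the error is taken to be infinite. The tree may depend measurably on $\Phi$ and on auxiliary randomness, but not on $x$. Probabilities include this randomness.

We restrict the polynomials in one of two ways.

**D1 (degree $d$):** All tests and all $P_i,Q_i$ are polynomials in $y$ of degree at most $d$, where $d\ge1$. Their coefficients are arbitrary real numbers.

**D2 (size $L$):** All tests and all $P_i,Q_i$ belong to $\mathbb Z[\Phi,y]$ and have size $L$, and $W\le L$.

Here a polynomial has *size* $L$ if it can be computed from its variables and the constant $1$ by at most $L$ additions, subtractions and multiplications. Sizes are always taken to be at least $\max\{20,n(N+1)\}$. A polynomial of size $L$ is *tame* if its degree is at most $L$ and the absolute values of its coefficients sum to at most $2^L$. A decoder is tame if all its polynomials are.

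Consider any algorithm that performs $T$ operations $+,-,\times,\div,<$, starting from its input and the constant $1$, with the comparisons arranged in $R$ batches. It gives a decoder with $R$ rounds and size $O(T+nN)$. To see this, keep numerators and denominators separately, and test the sign of a fraction through their product. Discrete computations cost nothing in either model.

The first decoder of [10] has at most $2k$ rounds, one for each thresholding step and one for each thinning step. At a given node its residual is linear in $y$, so it has degree 2. By Cramer's rule and the division-free computation of determinants [4], it is also tame and of polynomial size. A ReLU network with $R$ hidden layers and $W$ units, whose weights may depend on $\Phi$, is a decoder of degree 1 with $R$ rounds.

Under **D1** we need only one property of the matrix. For $0<\rho<1$, call $\Phi$ **$\rho$-spread** if all its columns have norm at most 2 and

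$$\#\{j:\ |\langle u,\phi_j\rangle|<N^{-3}\}\le\rho\,(N-n)\qquad\text{whenever }\|u\|=1. \tag{2.1}$$

Any $n-1$ columns lie in a hyperplane, so (2.1) implies $k/N\le\rho$. The following is proved in §8.

**Proposition 2.1** *Each of the following holds with probability at least $1-2/N$.*

(i) *A Gaussian matrix with $4\log N\le n\le N/7$ is $(6n/N)$-spread.*

(ii) *A Bernoulli matrix with $N\ge Cn\log n$ is $(7/8)$-spread.*

## 3 Decoders of bounded degree

**Theorem 3.1** *Let $\Phi$ be any random matrix and let $0<\rho<1$. Consider a decoder of degree $d$ with $R$ rounds and $W$ tests, and put*

$$s:=d+\Big\lceil\frac{2d+4\log_2W}{\log_2(1/\rho)}\Big\rceil. \tag{3.1}$$

*If $(R+2)s\le k$, then there is an $x\in\Sigma_k$ such that*

$$\mathbb P\big\{\Phi\text{ is }\rho\text{-spread and }\|x-\bar x\|\le W^{-10d(R+2)}\|x\|\big\}\le 17/W. \tag{3.2}$$

The proof is given in §5. Combining the theorem with Proposition 2.1 gives the following.

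**Corollary 3.2** *Suppose that a decoder of degree $d$ with $R$ rounds and $W$ tests satisfies (1.1), for some $C_0$, with probability at least $3/4$ for each $x$. For the matrices in Proposition 2.1 (i), inequality (1.2) holds. For those in Proposition 2.1 (ii), we have $(R+2)(d+\log W)\ge ck$.*

For quadratic tests we obtain the full tradeoff between rounds, tests and accuracy.

**Corollary 3.3** *Fix $0<c<1$ and let $N$ be sufficiently large. Let $\Phi$ be Gaussian with $Ck\log N\le n\le N^{1-c}$, and let $W\ge N^8$ and $0\le\eta<1$. Consider decoders of degree 2 with $W$ tests that achieve $\|x-\bar x\|\le\eta\|x\|$ with probability at least $3/4$ for each $x\in\Sigma_k$. Their least possible number $R$ of rounds satisfies*

$$R+1\asymp 1+\frac{\min\{k\log N,\ \log(1/\eta)\}}{\log W}, \tag{3.3}$$

*with constants depending only on $c$. The lower bound holds for all $W\ge N$.*

**Proof:** For $d=2$ and $\rho=6n/N$, (3.1) gives $s=O(\log W/\log N)$. By Theorem 3.1 and Proposition 2.1, either $(R+2)s>k$ or $\eta>W^{-20(R+2)}$. This is the lower bound.

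For the upper bound, recall from [3] that with probability at least $3/4$,

$$\tfrac23\|h\|^2\le\|\Phi h\|^2\le\tfrac43\|h\|^2,\qquad h\in\Sigma_{31k}. \tag{3.4}$$

Under (3.4), $30k$ steps of OMP recover every $x\in\Sigma_k$ [25]. One round can carry out $m$ steps, by making the comparisons for all possible sequences of selected columns. This takes at most $2N^{m+1}$ tests per round. The choice $m=\lfloor\log W/\log N\rfloor-3$ respects the budget and gives $O(1+k\log N/\log W)$ rounds.

It remains to treat $\log(1/\eta)\le k\log N$. Let $K=\lfloor\sqrt W\rfloor$. Given an approximation $x'\in\Sigma_k$, initially zero, put $h=x-x'$ and $r=y-\Phi x'=\Phi h$. In one round, test $Kr_i-mr_l$ for all $i,l\le n$ and all integers $|m|\le K$.

If $r=0$ we are done. Otherwise the outcomes determine an index $l$ maximizing $|r_l|$, and a vector $u$ with $\|u-r/r_l\|\le\sqrt n/K$. Let $w$ minimize $\|u-\Phi w\|$ over $\Sigma_{2k}$. This vector depends only on $\Phi$ and the current node. Comparison with $h/r_l$ gives

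$$\|\Phi(h-r_lw)\|\le2\sqrt n\,\|r\|/K.$$

In a second round, keep the $k$ largest entries of $x'+r_lw$, which at most doubles its distance to $x$. By (3.4), the two rounds multiply the error by at most $6\sqrt n/K\le W^{-1/4}$. At each node the approximation remains linear in $y$. Hence $\lceil4\log(1/\eta)/\log W\rceil\le k$ repetitions suffice, and they use at most $4N^3\sqrt W\le W$ tests. $\square$

In particular, for these matrices, a ReLU network of polynomial size with relative error $\eta$ on $\Sigma_k$ needs $\Omega(\min\{k,\log(1/\eta)/\log N\})$ layers.

## 4 Decoders of polynomial size

### 4.1 Detectors and the main result

We say that $p\in\mathbb Z[\Phi,y]$ *annihilates* a set $S\subset\{1,\dots,N\}$ if $p(\Phi,\Phi_Sz)$ is the zero polynomial in $(\Phi,z)$. It then annihilates all subsets of $S$. An **$s$-detector of rate $\alpha$** is a nonzero polynomial that annihilates at least a fraction $\alpha$ of the sets of cardinality $s$.

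For example, $\det[\phi_1,\dots,\phi_{n-1},y]$ annihilates exactly the subsets of $\{1,\dots,n-1\}$. These form a fraction less than $(n/N)^s$ of the sets of cardinality $s$. A fast decoder gives a much better detector.

**Theorem 4.1** *Consider a decoder with $R$ rounds and size $L$, and suppose that $s:=\lfloor k/(R+2)\rfloor\ge1$. Assume one of the following.*

(i) *The matrix $\Phi$ has a density on $\mathbb R^{n\times N}$, and $\mathbb P\{\bar x=x\}\ge3/4$ for every $x\in\Sigma_k$.*

(ii) *The matrix $\Phi$ is Gaussian, the decoder is tame, and $\mathbb P\{\|x-\bar x\|\le2^{-L^5}\|x\|\}\ge3/4$ for every $x\in\Sigma_k$.*

*Then there is an $s$-detector of rate $1/(24L)$ and size $CL^5$. In case* (ii) *it is tame.*

Case (i) allows tests of exponential degree, and its proof uses signals of extremely large dynamic range. Case (ii) shows that for tame decoders the obstruction already appears at polynomially many digits of accuracy. The proof is deferred to §6.

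### 4.2 Passage to finite fields

**Proposition 4.2** *Let $p\in\mathbb Z[\Phi,y]$ be nonzero and of size $M$. For every integer $b\ge3M$, there are a prime $q$ with $b$ bits and a Boolean circuit of size $b^{O(1)}$, with inputs $(H,u)\in\mathbb F_q^{n\times N}\times\mathbb F_q^n$, such that:*

(a) *it accepts $(H,He)$ whenever $p$ annihilates the support of $e$;*

(b) *it accepts a uniformly random input with probability at most $2^{-M}$.*

**Proof:** By induction along the computation, $p$ has degree at most $2^M$, and its absolute coefficients sum to at most $2^{2^M}$. A fixed nonzero coefficient therefore has at most $2^M$ prime divisors. There are more than $2^M$ primes with $b$ bits, so $p$ is nonzero modulo one of them, say $q$.

The circuit evaluates $p(H,u)$ in $\mathbb F_q$ and accepts if the value is zero. Identities over $\mathbb Z$ remain true modulo $q$, which gives (a). The Schwartz–Zippel lemma [23] bounds the probability in (b) by $2^M/q\le2^{-M}$. $\square$

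If $p$ is tame, every prime $q$ can be used, with the bound $M/q$ in (b). Indeed, let $q^\nu$ be the largest power of $q$ dividing all coefficients. Then $\nu\le M$, and we obtain $p/q^\nu$ modulo $q$ by computing $p$ modulo $q^{\nu+1}$.

We use the learning parity with noise assumption over large fields [15, 1, 16]. It is usually made for any polynomial number of equations, but we need only $2n$. Fix $0<\delta<1$.

**LPN($\delta$):** Let $\kappa>0$, and for each $n$ let $q$ be any prime with $\lceil n^\kappa\rceil$ bits. Let $A\in\mathbb F_q^{2n\times n}$, $w\in\mathbb F_q^n$ and $v\in\mathbb F_q^{2n}$ be independent and uniform. Independently, let each entry of $e\in\mathbb F_q^{2n}$ be uniform with probability $n^{-\delta}$ and zero otherwise. Then every family of circuits of polynomial size accepts $(A,Aw+e)$ and $(A,v)$ with probabilities that differ by $n^{-\omega(1)}$.

**Corollary 4.3** *Assume* **LPN**($\delta$) *and fix $a>0$. For all sufficiently large $n$, every decoder of size $L\le n^a$ that satisfies* (i) *or* (ii) *of Theorem 4.1 has*

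$$R>\frac{k}{5\,n^{1-\delta}}-2. \tag{4.1}$$

*In particular, let $\Phi$ have a density, and let $n=k^{1+o(1)}$ and $N=k^{O(1)}$. Then decoders of polynomial size that are instance optimal with probability at least $3/4$ need $k^{\delta-o(1)}$ rounds. If* **LPN**($\delta$) *holds for all $\delta<1$, they need $k^{1-o(1)}$ rounds.*

**Proof:** Suppose that (4.1) fails for infinitely many $n$. For these $n$ we have $s\ge4n^{1-\delta}$. Theorem 4.1 gives an $s$-detector $p$ of rate $1/(24n^a)$ and size $M=n^{O(1)}$. Apply Proposition 4.2 with $b=\lceil n^\kappa\rceil$, for a sufficiently large constant $\kappa$.

We construct a distinguisher. Given $(A,v)$ with $A$ of rank $n$, let the rows of $H'\in\mathbb F_q^{n\times2n}$ be a uniformly random basis of the left kernel of $A$. Put $u=H'v$. Form $H$ by appending $N-2n$ uniform columns to $H'$ and permuting all columns at random. Apply the circuit to $(H,u)$.

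The matrix $A$ has rank $n$ except with probability $O(1/q)$. By symmetry, $H'$ is then uniform among matrices of rank $n$. Thus, up to statistical distance $O(1/q)$, the two cases are as follows.

If $v$ is uniform, then $(H,u)$ is uniform. It is accepted with probability at most $2^{-M}$.

If $v=Aw+e$, then $u=He'$, where $e'$ is $e$ padded with zeros and permuted. Given its cardinality, the support of $e'$ is uniformly distributed. By Chernoff's bound, this cardinality is at most $s$ except with probability $\exp(-\frac23n^{1-\delta})$. A uniform set of cardinality at most $s$ can be extended to a uniform set of cardinality $s$. Hence the acceptance probability is at least $1/(24n^a)-\exp(-\frac23n^{1-\delta})$.

After fixing the random choices of the distinguisher, we obtain a contradiction to **LPN**($\delta$). $\square$

**Remark 4.4** Over large fields, the methods known to us for detecting $s$ errors, starting with that of Prange [22], have a ratio of cost to advantage of at least $(N/n)^{cs}$. Suppose this is true of all circuits. Then Theorem 4.1 and Proposition 4.2 give $L^C\ge(N/n)^{cs}$, and so $R+2\ge c'k\log(N/n)/\log L$. Under this stronger hypothesis, the $O(k)$ rounds of [10] are optimal among all decoders of polynomial size for Gaussian matrices with $n\le N^{1-c}$.

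## 5 Proof of Theorem 3.1

### 5.1 Layered signals and forecasts

This subsection is used in both proofs. Put $B=R+2$ and suppose that $Bs\le k$.

For $b=1,\dots,B$, draw a uniformly random $s$-tuple $J_b$ of distinct indices and a uniformly random $z_b\in[-1,1]^s$. We call $(J_b,z_b)$ the $b$-th *block*. All draws are independent of each other, of $\Phi$ and of the tree. Different blocks may share indices. Given scales $1=\varepsilon_1\ge\dots\ge\varepsilon_B>0$, define

$$x:=\sum_{b=1}^B\varepsilon_b\sum_{l=1}^sz_{b,l}\,\mathbf e_{J_b(l)},\qquad y^j:=\sum_{b\le j}\varepsilon_b\Phi_{J_b}z_b, \tag{5.1}$$

where the $\mathbf e_i$ are the coordinate vectors. Then $x\in\Sigma_k$, $\|x\|\le k$ and $y=y^B$.

Fix $\theta\ge0$. Append to the decoder a round $R+1$, in which each former leaf tests the $2N$ polynomials $P_i\pm\theta Q_i$.

A *forecast* assigns to each test in round $j$ a sign that depends only on $\Phi$, the tree and the first $j$ blocks. Following these signs from the root defines the *forecast path*. Its node in round $j$ is determined before block $j$ is drawn.

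Let $E_1$ be the event that some test on the forecast path has a sign at the true input different from its forecast. Let $E_2$ be the event that $|x_i|\le2\theta$ for some index $i$ occurring in a block. Conditioning on the indices and on all amplitudes but one shows that

$$\mathbb P(E_2)\le2k\theta/\varepsilon_B. \tag{5.2}$$

**Lemma 5.1** *For every forecast,*

$$\mathbb P\{\|x-\bar x\|\le\theta\}\le\mathbb P(E_1)+\mathbb P(E_2)+(k/N)^s. \tag{5.3}$$

*This also holds conditionally on $\Phi$ and the tree.*

**Proof:** Let $T$ be the set of $i$ for which the two tests $P_i\pm\theta Q_i$ on the forecast path have the same nonzero forecast. This set is independent of block $B$.

Suppose that $\|x-\bar x\|\le\theta$ and that neither $E_1$ nor $E_2$ occurs. By induction on the round, the decoder follows the forecast path. Therefore $T=\{i:|\bar x_i|>\theta\}$, which is exactly the set of indices occurring in the blocks. In particular, $\#T\le k$ and $T$ contains all of $J_B$. By independence, this has probability at most $(k/N)^s$. $\square$

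### 5.2 Polynomials on a random block

For an $m$-linear form $T$ on $\mathbb R^n$, let $\|T\|$ be the maximum of $|T(u_1,\dots,u_m)|$ over unit vectors. For a polynomial $f$ of degree at most $d$, put

$$[f]:=\max_{0\le m\le d}\|D^mf(0)\|.$$

We use the inequality of Brudnyi and Ganzburg [7]. If $g$ has degree at most $d$ and $E\subset[-1,1]^s$ has relative measure $\lambda>0$, then

$$\sup_{[-1,1]^s}|g|\le(4s/\lambda)^d\sup_E|g|. \tag{5.4}$$

**Lemma 5.2** *Let $\Phi$ be $\rho$-spread and let $1\le d\le s<n$. Let $f\ne0$ have degree at most $d$. Then a random block $(J,z)$ satisfies, for $0<\tau<1$,*

$$\mathbb P\Big\{|f(\Phi_Jz)|\le\Big(\frac{\tau}{dN^3}\Big)^d[f]\Big\}\le2^d\rho^{(s-d)/2}+4s\tau. \tag{5.5}$$

**Proof:** Choose $m$ such that $T=D^mf(0)$ has norm $[f]$. We reveal the indices of $J$ one at a time, and update $T$ as long as its order is positive.

Fix all arguments of $T$ but the first at a maximizing tuple. The remaining linear functional has norm $\|T\|$. Hence there is a unit vector $u$ such that

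$$\|T(\phi,\cdot,\dots,\cdot)\|\ge|\langle u,\phi\rangle|\,\|T\|,\qquad\phi\in\mathbb R^n.$$

Call the next index $i$ a success if $|\langle u,\phi_i\rangle|\ge N^{-3}$. In that case replace $T$ by $T(\phi_i,\cdot,\dots,\cdot)$, and otherwise leave $T$ unchanged. At least $N-n$ indices are still unused, so by (2.1) the conditional probability of failure is at most $\rho$.

In independent trials with failure probability $\rho$, the number $F$ of failures before the $d$-th success satisfies

$$\mathbb E\rho^{-F/2}=(1+\sqrt\rho)^d\le2^d.$$

By stochastic domination and Markov's inequality, we obtain $m$ successes among the $s$ indices except with probability $2^d\rho^{(s-d)/2}$.

Suppose that they occur at positions $l_1<\dots<l_m$, and put $g(z)=f(\Phi_Jz)$. Then

$$|\partial_{l_1}\cdots\partial_{l_m}g(0)|\ge N^{-3m}[f].$$

Bernstein's inequality states that $|P'(0)|\le d\sup_{[-1,1]}|P|$ for univariate $P$ of degree at most $d$. Applying it in each of these $m$ variables gives $\sup|g|\ge(dN^3)^{-d}[f]$ on the cube. This also holds when $m=0$. By (5.4), the set where $|g|\le\tau^d\sup|g|$ has relative measure at most $4s\tau$. $\square$

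### 5.3 Completion of the proof

Put $\varepsilon=W^{-9d}$, $\varepsilon_b=\varepsilon^{b-1}$ and $\theta=\varepsilon^B$. Condition on a $\rho$-spread matrix $\Phi$ and on the tree. As the forecast of a test $p$ in round $j$, take the sign of $p(y^j)$.

Condition also on the first $j-1$ blocks, and let $p$ be a test in round $j$ of the forecast path. If $p=0$, its forecast is correct. Otherwise

$$f(v):=p(y^{j-1}+\varepsilon^{j-1}v)$$

is a nonzero polynomial of degree at most $d$. With $v=\Phi_{J_j}z_j$, we have $p(y^j)=f(v)$ and $p(y)=f(v+w)$, where

$$\|v\|,\ \|v+w\|\le2k\le W,\qquad\|w\|\le W\varepsilon.$$

On the ball of radius $W$, Taylor's formula bounds the gradient of $f$ by $3W^{d-1}[f]$. Thus

$$|f(v+w)-f(v)|\le3W^{-8d}[f]<W^{-7d}[f]. \tag{5.6}$$

By (3.1), $2^d\rho^{(s-d)/2}\le W^{-2}$. Apply Lemma 5.2 with $\tau=W^{-3}$, noting that $d,s,N\le W$. It gives $|f(v)|>W^{-7d}[f]$ except with probability $5W^{-2}$. By (5.6), the forecast is then correct.

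The forecast path contains at most $W+2N\le3W$ tests. Summing the conditional probabilities along it gives $\mathbb P(E_1)\le15/W$. Moreover, $\mathbb P(E_2)\le2k\varepsilon\le1/W$ and $(k/N)^s\le\rho^s\le1/W$. Lemma 5.1 yields

$$\mathbb P\{\|x-\bar x\|\le\theta\}\le17/W.$$

Finally, $W^{-10dB}\|x\|\le\theta$, and the law of $x$ does not depend on $\Phi$ or the tree. By Fubini's theorem, some fixed $x\in\Sigma_k$ satisfies (3.2). $\square$

## 6 Proof of Theorem 4.1

We again use the signal (5.1). The forecast path now has at most $L+2N\le3L$ tests. In both cases $\theta$ will be chosen so that the hypothesis gives $\mathbb P\{\|x-\bar x\|\le\theta\}\ge3/4$. Since $(k/N)^s\le1/2$, Lemma 5.1 then implies

$$\mathbb P(E_1)+\mathbb P(E_2)\ge1/4. \tag{6.1}$$

We show that, outside an event of small probability, a wrong forecast comes from a polynomial identity.

### 6.1 Tests of arbitrary degree

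Assume (i). Take $\theta=0$, so that $\mathbb P(E_2)=0$. Forecast a test $p$ in round $j$ by the sign of $p(\Phi,y^j)$. All tests lie in the finite set $\mathcal P$ of polynomials of size $L$.

We choose the scales successively. Suppose that $\varepsilon_1,\dots,\varepsilon_j$ are fixed, with $j<B$. For each $p\in\mathcal P$ with $p(\Phi,y^j)\ne0$, consider the distance from $y^j$ to the zero set of $p(\Phi,\cdot)$. Let $r_j$ be the least of these distances. It is a strictly positive random variable, possibly infinite. Choose a number $0<\varepsilon_{j+1}\le\varepsilon_j$ such that

$$\mathbb P\big\{k\varepsilon_{j+1}\max_i\|\phi_i\|\ge r_j\big\}\le\frac1{8B}.$$

With probability at least $7/8$ we then have $\|y-y^j\|<r_j$ for all $j<B$. On this event every nonzero forecast is correct.

Given the indices, $(\Phi,z_1,\dots,z_B)$ has a density. Almost surely, the following therefore holds simultaneously for all $p\in\mathcal P$ and all $j$. If the number $p(\Phi,y^j)$ is zero, then $p(\Phi,y^j)$ is the zero polynomial in $(\Phi,z_1,\dots,z_j)$. Setting $z_1=\dots=z_{j-1}=0$ in this identity shows that $p$ annihilates $J_j$.

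The zero polynomial is always forecast correctly. Hence (6.1) shows that, with probability at least $1/8$, some nonzero test in some round $j$ of the forecast path annihilates $J_j$.

Let $\alpha$ be the largest fraction of the sets of cardinality $s$ annihilated by a nonzero member of $\mathcal P$. The tests in round $j$ of the forecast path are independent of $J_j$. So the preceding event has probability at most $3L\alpha$. It follows that $\alpha\ge1/(24L)$, which proves the theorem in case (i).

### 6.2 Tame tests

We need an elementary estimate.

**Lemma 6.1** *Let $g$ be a nonzero polynomial with integer coefficients and degree at most $D$. Evaluate it at independent real random variables whose densities are bounded by $\mu$. Then $\mathbb P\{|g|<\tau^D\}\le2\mu\tau D$ for $0<\tau\le1$.*

**Proof:** We use induction on the number of variables. A nonzero integer satisfies the claim. In general, let $a$ be the degree of $g$ in its last variable, and let $g_1$ be the corresponding leading coefficient. By induction, $|g_1|\ge\tau^{D-a}$ except with probability $2\mu\tau(D-a)$. Given the other variables, the last one lies within $\tau$ of one of the $a$ complex roots with probability at most $2\mu\tau a$. Outside these two events, $|g|\ge\tau^D$. $\square$

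Assume (ii). Put $\varepsilon=2^{-9L^3}$, $\varepsilon_b=\varepsilon^{b-1}$ and $\theta=\varepsilon^B$. Since $B\le k\le L$ and $L\ge20$, we have $2^{-L^5}\|x\|\le\theta$. Thus (6.1) holds.

Regard each test as the value at $t=\varepsilon$ of a polynomial $p\in\mathbb Z[t,\Phi,y]$. The variable $t$ occurs only in the last round, whose tests are $P_i\pm t^BQ_i$. The number of polynomials of size $L$ is at most

$$(2L+1)\big(3(2L+1)^2\big)^L\le2^{L^2}.$$

So the set $\mathcal P$ of possible tests has at most $2^{3L^2}$ elements.

**The forecast.** The zero test receives the forecast zero. Let $p\ne0$ be a test in round $j$, and fix $J_1,\dots,J_{j-1}$. With a new vector variable $v$, expand

$$p\Big(t,\Phi,\sum_{b<j}t^{b-1}\Phi_{J_b}z_b+t^{j-1}v\Big)=t^aF(\Phi,z_1,\dots,z_{j-1},v)+O(t^{a+1}), \tag{6.2}$$

where $F\ne0$. This is possible because, for $t\ne0$, the last argument of $p$ ranges over all of $\mathbb R^n$ as $v$ does. The forecast is the sign of

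$$g:=F(\Phi,z_1,\dots,z_{j-1},\Phi_{J_j}z_j).$$

Put $y(t)=\sum_{b\le B}t^{b-1}\Phi_{J_b}z_b$, so that $y=y(\varepsilon)$. Substituting $v=\sum_{b\ge j}t^{b-j}\Phi_{J_b}z_b$ in (6.2) gives

$$p(t,\Phi,y(t))=t^a\big(g+t\,h(t)\big) \tag{6.3}$$

with a polynomial $h$.

**Correctness when $g$ is not the zero polynomial.** By Chebyshev's inequality, all entries of $\Phi$ have modulus at most $L$, except with probability $1/L$. In that case, the absolute coefficients of (6.3), as a polynomial in $t$, sum to at most $2^{L+1}(kL)^L\le2^{L^2}$. Hence $|h(\varepsilon)|\le2^{L^2}$.

Given all indices, $g$ is an integer polynomial of degree at most $2L$ in independent variables with densities at most $L$. Apply Lemma 6.1 with $\tau=2^{-4L^2}$. Take a union bound over all $p\in\mathcal P$ and all $j$; this accounts for the dependence of the path on $\Phi$ and the amplitudes. Except with probability $4L^32^{-L^2}$, every $g$ that is not the zero polynomial satisfies

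$$|g|\ge2^{-8L^3}>\varepsilon\,2^{L^2}.$$

By (6.3), all the corresponding forecasts are correct.

The two exceptional probabilities, together with $\mathbb P(E_2)\le2L\varepsilon$, sum to less than $1/8$. By (6.1), with probability at least $1/8$ some nonzero test on the forecast path has $g\equiv0$.

**The detector.** The polynomial $F$ has degree at most $L$ in $z_1,\dots,z_{j-1}$. We can therefore assign values in $\{0,\dots,L\}$ to these variables so that the resulting polynomial $F_0(\Phi,v)$ is nonzero. Fix one such assignment for each $F$. If $g\equiv0$, then $F_0$ annihilates $J_j$.

On the forecast path, $F_0$ is independent of $J_j$, and there are only finitely many possibilities for it. As in §6.1, one of them is an $s$-detector of rate $1/(24L)$.

It remains to bound its size. After the assignment, the left side of (6.2) is computed with $O(L)$ operations, because $nk\le L$. Its degree in $t$ is at most $B+BL\le2L^2$. Carry out the computation on the coefficients of $1,t,\dots,t^a$. This multiplies the number of operations by $O(L^4)$, so $F_0$ has size $CL^5$. Its degree is at most $L$, and its absolute coefficients sum to at most $2^{L+1}(kL+1)^L\le2^{L^2}$. Thus it is tame. $\square$

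## 7 A converse

**Theorem 7.1** *Let $s<n$, and suppose that there is a tame $s$-detector $p$ of size $M$ and rate $\alpha>0$. Then there is a tame decoder with two rounds and size $(M/\alpha)^{O(1)}$ that has the following property. For every $\Phi$ with a density and every $x\in\Sigma_s$, it returns $x$ with probability at least $3/4$.*

**Proof:** Let $S$ be the support of $x$. Almost surely, any $n$ columns of $\Phi$ are independent. Almost surely, also, every set $T$ with $\#T<n$ and $y\in\operatorname{range}\Phi_T$ contains $S$. Indeed, for $i\in S\setminus T$, this condition confines $\phi_i$ to a proper affine subspace determined by the other columns. So it suffices to find a set $T\supset S$ with $\#T<n$.

In one trial, draw a uniform permutation $\pi$ of $\{1,\dots,N\}$. Draw $\lambda_1,\dots,\lambda_N$ and the entries of $v\in\mathbb Z^n$ independently and uniformly from $\{1,\dots,2M\}$. Let $\Psi$ have columns $\psi_{\pi(i)}=\lambda_i\phi_i$. For $m=1,\dots,M$, define

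$$a_m:=\nabla_y\,\partial_v^{m-1}p(\Psi,y),\qquad T_m:=\{j:\langle a_m,\phi_j\rangle=0\},$$

where $\partial_v$ is the derivative with respect to $y$ in the direction $v$.

With probability at least $\alpha$, the polynomial $p$ annihilates $\pi(S)$. Fix such a $\pi$, and let $m$ be the least integer for which

$$G(\Psi,z,v):=(\partial_v^mp)(\Psi,\Psi_{\pi(S)}z)$$

is not the zero polynomial. Since $p\neq0$, Taylor's formula gives $1\le m\le M$.

Choose a nonzero coefficient of $G$ with respect to $\Psi$. It has degree at most $M$ in $(z,v)$. By the Schwartz–Zippel lemma, it is nonzero at $z=(x_i/\lambda_i)_{i\in S}$ and the drawn $v$ with probability at least $1/2$. Given these draws, $\Psi$ has a density. Thus $\langle a_m,v\rangle=G\ne0$ almost surely, so $a_m\ne0$ and $\#T_m<n$.

By minimality of $m$, the function $\partial_v^{m-1}p(\Psi,\cdot)$ vanishes on the range of $\Phi_S$. Its gradient at $y$ is orthogonal to that subspace. Hence $S\subset T_m$, and the trial succeeds with probability at least $\alpha/2$.

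Run $\lceil4/\alpha\rceil$ trials simultaneously. One of them succeeds with probability at least $1-e^{-2}>3/4$. The first round determines all sets $T_m$. For each such $T$ with $\#T<n$, the second round tests whether the Gram determinant of $[\Phi_T,y]$ vanishes. The output is the least squares solution on any set that passes, or zero if none does.

Up to a positive factor, $\langle a_m,\phi_j\rangle$ is the coefficient of $t^{m-1}t'$ in $p(\Psi,y+tv+t'\phi_j)$. Coefficient extraction as in §6.2 and division-free determinants [4] give the bounds on size and tameness. $\square$

By Theorems 4.1 and 7.1, a tame decoder that recovers $\Sigma_k$ from Gaussian measurements in $R$ rounds gives one that recovers $\Sigma_{\lfloor k/(R+2)\rfloor}$ in two rounds. The size grows only polynomially.

**Remark 7.2** For $1\le s\le(n-1)/2$, there are $s$-detectors of rate 1 whose degree and coefficient length are polynomial in $N$. To see this, put $D=N^6$ and $\nu=\binom{D+n-1}{n-1}\ge N^{5(n-1)}$. The polynomials that are homogeneous of degree $D$ in each of $\phi_1,\dots,\phi_N,y$ have $\nu^{N+1}$ coefficients.

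After the substitution $y=\Phi_Sz$, the coefficient of $z^\beta$ has degree $D+\beta_i$ in $\phi_i$ for $i\in S$. It therefore involves at most $\nu^N\prod_i(1+\beta_i/D)^n\le e^n\nu^N$ monomials. Annihilating all sets $S$ thus imposes at most

$$N^s(D+1)^se^n\nu^N\le\tfrac12\nu^{N+1}$$

homogeneous linear equations, with integer coefficients at most $s^D$. Siegel's lemma gives a nonzero integer solution with entries bounded by $\nu^{N+1}s^D$.

By Theorem 7.1, excluding even two-round decoders of polynomial size for $\Sigma_s$ would prove that all these polynomials require superpolynomial size. An unconditional proof of Corollary 4.3 would therefore have to establish such a circuit lower bound.

## 8 Appendix: random matrices that are spread

We prove Proposition 2.1. For $0<\gamma<1$, the unit sphere of $\mathbb R^n$ has a $\gamma$-net with at most $(3/\gamma)^n$ points.

### 8.1 Gaussian matrices

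By Gaussian concentration, all columns have norm at most 2, except with probability $Ne^{-n/2}\le1/N$. Put $\gamma=N^{-3}$. Suppose that the columns have norm at most 2 and that some unit vector $u$ satisfies $|\langle u,\phi_j\rangle|<\gamma$ for $3n$ indices. Then some point $u'$ of a $\gamma$-net satisfies $|\langle u',\phi_j\rangle|<3\gamma$ for the same indices.

For fixed $u'$, these events are independent, and each has probability at most $3\gamma\sqrt n$. The union bound is at most

$$\Big(\frac3\gamma\Big)^n\binom N{3n}(3\gamma\sqrt n)^{3n}\le(3e^3N^3\gamma^2)^n\le(61N^{-3})^n\le\frac1N.$$

Since $3n\le(6n/N)(N-n)$, this proves (i).

### 8.2 Bernoulli matrices

The columns have norm 1. For a unit vector $u$, the variable $\sqrt n\langle u,\phi_j\rangle$ has second moment 1 and fourth moment at most 3. The Paley–Zygmund inequality gives

$$\mathbb P\{|\langle u,\phi_j\rangle|<1/(2\sqrt n)\}\le13/16.$$

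By Hoeffding's inequality, this happens for more than $27N/32$ indices with probability at most $e^{-N/512}$. Take a union bound over a net of mesh $1/(4\sqrt n)$. The exceptional probability is at most $(12\sqrt n)^ne^{-N/512}$, which is at most $1/N$ when $N\ge Cn\log n$.

Outside the exceptional event, the count in (2.1) is at most $27N/32$ for every unit vector, because $N^{-3}\le1/(4\sqrt n)$. This count is at most $\frac78(N-n)$ when $N\ge28n$, which proves (ii). $\square$
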